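\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\av}{av}

\title{Optimal upper bounds for the NT-Xent loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive self-supervised learning often uses the NT-Xent loss, which rewards similarity within the $N$ positive pairs of a mini-batch. \AA gren showed that at temperature $\tau$ and average similarity $A$ the loss is at most $(1-A)/\tau+\log(2N)$. This paper asks for the best possible bound. With one anchor per pair, as in that work, we find it for every $N\ge2$ and $\tau\le1$. It is attained whenever $N(1-A)/2$ is an integer, and within $1/(N-1)$ otherwise. For the symmetric loss of SimCLR we find the optimal concave bound and the exact maximum of the loss at every temperature. We also find its exact maximum at given $A$ for $\tau\ge2$, and, under the same integrality condition, in an explicit low-temperature range. In that range the correction to $\log(2N)$ tends to the binary entropy of $(1-A)/4$.
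\end{abstract}

\section{Introduction}
Unlabeled data is far easier to collect than labeled data, and contrastive methods such as CPC \citep{cpc} and SimCLR \citep{simclr} have become standard ways of learning from it. Much of their theory concerns the smallest value of the loss and the embeddings that attain it \citep{wang,lu,koromilas}. Less is known about how large the loss can be once the similarity of the positive pairs is fixed. \AA gren \citep{agren} gave such a bound for NT-Xent by comparing a log-sum-exp with its largest argument. The same comparison has since been used for batch selection \citep{sachidananda} and for comparing loss functions \citep{deng}. Other upper bounds need more information about the embeddings. Lee et al.\ \citep{lee25} bound the average positive similarity by means of the average negative similarity. Zhao et al.\ \citep{zhao} bound the population loss by means of a Gaussianity statistic, sharply near its minimum.

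The log-sum-exp comparison treats all similarities as free variables. They are not free, since no vector can be close to both members of a dissimilar pair. We use this constraint to obtain the optimal form of \AA gren's inequality for $\tau\le1$ (Theorem~\ref{t1}), and three optimal bounds for the symmetric loss (Theorems~\ref{t2}--\ref{t4}). To our knowledge these extremal problems had not been solved before.

\section{The SimCLR framework}
SimCLR \citep{simclr} processes $N\ge2$ datapoints in four stages.
\begin{itemize}
\item Random augmentation turns each datapoint into two views.
\item An encoder maps each view to a feature vector.
\item A projection head maps the features to $\mathbb{R}^m$, where $m\ge2$. After normalization, datapoint $i$ gives a \emph{positive pair} of unit vectors $(u_i,v_i)$, whose cosine similarity is $u_i\cdot v_i$.
\item A loss takes one vector as the \emph{anchor} and scores how well its partner stands out among the other $2N-1$ vectors.
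\end{itemize}
We assume nothing about the first three stages. A \emph{batch} is thus any list of $N$ pairs of unit vectors, with repetitions allowed, and optimality always refers to this class. Its average similarity is $A=\frac1N\sum_i u_i\cdot v_i$.

\section{The NT-Xent loss}
List the vectors of the batch as $z_1,\dots,z_{2N}$. At temperature $\tau>0$, an anchor $z_i$ with partner $z_{i'}$ has loss
\[
-\log\frac{\exp(z_i\cdot z_{i'}/\tau)}{\sum_{l\ne i}\exp(z_i\cdot z_l/\tau)}.
\]
Let $\Lo_1$ be its mean over the anchors $u_1,\dots,u_N$, as in \citep{agren}. Let $\Lo_2$ be its mean over all $2N$ anchors, as in \citep{simclr}. We write $\av$ for the mean over $i=1,\dots,N$, and put
\[
\beta=\frac1\tau,\qquad q=e^{-2\beta},\qquad a_i=\frac{1-u_i\cdot v_i}{2},\qquad j=\sum_{i=1}^N a_i=\frac{N(1-A)}2,
\]
\[
K(x,y)=e^{\beta(x\cdot y-1)},\qquad S(x)=\sum_{l=1}^N\big(K(x,u_l)+K(x,v_l)\big)-1 .
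\]
Each loss then splits into an alignment term and a distribution term, in the manner of \citep{wang}:
\begin{equation}\label{split}
\Lo_1=\beta(1-A)+\av\log S(u_i),\qquad
\Lo_2=\beta(1-A)+\tfrac12\av\log\big(S(u_i)S(v_i)\big).
\end{equation}

The result of \citep{agren} is $A\le\tau\log(2N)-\tau\Lo_1+\av\max_l u_i\cdot z_l$. The maximum there runs over all $2N$ vectors, so it equals $1$. Exchanging the two views and averaging gives the same result for $\Lo_2$. Hence the bound to be improved is
\begin{equation}\label{old}
\Lo_1,\ \Lo_2\ \le\ \beta(1-A)+\log(2N).
\end{equation}
One could omit the anchor from the maximum, but the bound would then require the negative similarities as input.

Two kinds of batch will turn out to be extremal. For integer $j$, the \emph{antipodal batch} has $j$ pairs $(z,-z)$ and $N-j$ pairs $(z,z)$, for one unit vector $z$. The case $j=N$ also occurs in the study of the sigmoid loss \citep{lee24}. In this batch $S(z)=S_0$ and $S(-z)=S_1$, where
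\[
S_0=2N-1-(1-q)j,\qquad S_1=j-1+(2N-j)q .
\]
We use these two formulas for real $j$ too. The \emph{constant batch} repeats one pair of similarity $A$, and both of its losses equal $\log(N+(N-1)e^{\beta(1-A)})$. Each subsection below derives a bound and then records it as a theorem.

\subsection{One anchor per pair}
Take unit vectors $x,u,v$, and let $a=\frac{1-u\cdot v}2$, $s=\frac{1-x\cdot u}2$ and $t=\frac{1-x\cdot v}2$. These are the squared sines of half the angles between the vectors. If $s+t\le1$, the last two half-angles sum to at most $\pi/2$. The spherical triangle inequality and Cauchy--Schwarz then give
\[
a\le\Big(\sqrt{s(1-t)}+\sqrt{t(1-s)}\Big)^2
\le\Big(\frac{2s}{1+s}+\frac{2t}{1+t}\Big)\frac{(1+s)(1-t)+(1+t)(1-s)}2 .
\]
The last factor equals $1-st$, so
\begin{equation}\label{tri}
a\le\frac{2s}{1+s}+\frac{2t}{1+t}.
\end{equation}
This also holds if $s+t>1$, because the right side is at least $s+t$.

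Put $\theta=\min\{\beta,1-q\}$. For $0<s\le1$ we have $\sinh(\beta(1-s))\le(1-s)\sinh\beta$ and $\sinh(\beta s)\ge\beta s$. Therefore
\[
\frac1{1-e^{-2\beta s}}
=\frac1{1-q}\Big(1+e^{-\beta}\,\frac{\sinh(\beta(1-s))}{\sinh(\beta s)}\Big)
\le\frac1{1-q}+\frac{1-s}{2\beta s}\le\frac{1+s}{2\theta s}.
\]
Thus $1-K(x,u)\ge2\theta s/(1+s)$, which is trivial for $s=0$, and likewise for $v$. By \eqref{tri}, $K(x,u)+K(x,v)\le2-\theta a$. Summing over the pairs shows that
\[
S(x)\le 2N-1-\theta j\qquad\text{for every unit vector }x .
\]

If $\tau\le1$, then $\theta=1-q$ and the right side is $S_0$. The antipodal batch attains this at every anchor $u_i$. If $j$ is not an integer, start from the antipodal batch for $\lfloor j\rfloor$ and move one $v_i$ away from $z$ until $a_i=j-\lfloor j\rfloor$. Call the result the \emph{adjusted batch}. It has $S(z)\ge S_0-1$ and $S(z)\ge N-1$, so $\log(S_0/S(z))\le1/(N-1)$. With \eqref{split}, this proves the first result.

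\begin{theorem}\label{t1}
Let $\theta=\min\{1/\tau,\,1-e^{-2/\tau}\}$. For every batch, every $\tau>0$ and $\Lo\in\{\Lo_1,\Lo_2\}$,
\begin{equation}\label{b1}
\Lo\le\frac{1-A}{\tau}+\log\Big(2N-1-\frac{\theta N(1-A)}2\Big).
\end{equation}
For $\tau\le1$, the maximum of $\Lo_1$ over batches of average similarity $A$ equals the right side whenever $N(1-A)/2$ is an integer. For every other $A\in[-1,1]$ it is within $1/(N-1)$ of the right side.
\end{theorem}

The right side of \eqref{b1} decreases in $A$, so this is equally an upper bound for the average similarity at a given loss.

\subsection{The symmetric loss at every temperature}
For $\Lo_2$ we must compare whole pairs. Let $k(x,y)=\phi(x)\cdot\phi(y)$ be a nonnegative kernel on the batch, where the $\phi(x)$ are unit vectors, and put $k_i=k(u_i,v_i)$. The matrix $R_i=\phi(u_i)\phi(u_i)^\top+\phi(v_i)\phi(v_i)^\top$ has eigenvalues $1+k_i$ and $1-k_i$, apart from zeros. Von Neumann's trace inequality \citep{mirsky} states that for positive semidefinite matrices the trace of the product is at most the inner product of the two decreasing lists of eigenvalues. Hence
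\begin{equation}\label{vn}
\sum_{x=u_i,v_i}\ \sum_{y=u_l,v_l}k(x,y)^2=\operatorname{tr}(R_iR_l)\le2(1+k_ik_l).
\end{equation}

We may take $k=\sqrt K$, because a power series in $x\cdot y$ with nonnegative coefficients is positive semidefinite. Then $k_i=e^{-\beta a_i}$. Put $\bar k=\av k_i$ and $w=1-1/N$. Summing \eqref{vn} over $l$ gives
\[
\sqrt{S(u_i)S(v_i)}\le\tfrac12\big(S(u_i)+S(v_i)\big)\le N(w+k_i\bar k).
\]
To remove $\bar k$, consider on $[0,1]$ the function
\[
\varphi(t)=\log\frac{w+t^2}{w+t\bar k}-\frac{\bar k(t-\bar k)}{w+\bar k^2},
\qquad
\varphi'(t)=\frac{(t-\bar k)(2w^2+w\bar k^2-t^2\bar k^2)}{(w+t^2)(w+t\bar k)(w+\bar k^2)} .
\]
The second factor in the numerator is at least $2w^2+w-1$, which is nonnegative since $w\ge1/2$. So $\varphi\ge\varphi(\bar k)=0$. Averaging over $t=k_i$ gives $\av\log(w+k_i\bar k)\le\av\log(w+k_i^2)$, and \eqref{split} yields
\[
\Lo_2\le\av\log\big(N+(N-1)e^{2\beta a_i}\big).
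\]
Each term is convex in $a_i$, so it lies below its chord over $[0,1]$. The resulting bound is affine in $A$, and the constant batches with $A=1$ and $A=-1$ attain it. Any concave upper bound must lie above the segment that joins these two cases. We have proved the following.

\begin{theorem}\label{t2}
For every $\tau>0$, the maximum of $\Lo_2$ over all batches is $\Lo_{\max}=\log(N+(N-1)e^{2/\tau})$. Every batch satisfies
\begin{equation}\label{b2}
\Lo_2\le\frac{1+A}2\log(2N-1)+\frac{1-A}2\,\Lo_{\max},
\quad\text{that is,}\quad
A\le1-2\,\frac{\Lo_2-\log(2N-1)}{\Lo_{\max}-\log(2N-1)} .
\end{equation}
This is the smallest concave function of $A$ that bounds $\Lo_2$.
\end{theorem}

Being affine, \eqref{b2} also holds for the means of $A$ and $\Lo_2$ under any distribution on batches. In that form it is attained at every mean similarity, by mixing the two extremal batches. For a single batch one can do better, in a way that depends on the temperature.

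\subsection{The symmetric loss at high temperature}
Let $\delta=1-A$. Theorem~\ref{t2} covers $\delta=0$, so assume $\delta>0$. As in the proof of Bennett's inequality \citep{bennett}, we bound the exponential by a quadratic:
\[
Q(t)=e^{-\beta\delta}\big(1-\beta(t-\delta)+b(t-\delta)^2\big),\qquad b=\frac{e^{\beta\delta}-1-\beta\delta}{\delta^2}.
\]
It agrees with $e^{-\beta t}$ at $0$, and to first order at $\delta$. The interpolation remainder $e^{-\beta t}-Q(t)$ is a negative multiple of $t(t-\delta)^2$, so $e^{-\beta t}\le Q(t)$ for $t\ge0$. The vertex of $Q$ is $T=\delta+\beta/(2b)$, and $Q(t)=1-C+C(1-t/T)^2$ for some $C>0$.

Suppose that $T\ge2$. Then $k(x,y)=1-(1-x\cdot y)/T$ is nonnegative and positive semidefinite, has unit diagonal, and satisfies $\av k_i=1-\delta/T$. Moreover $K\le1-C+Ck^2$. Summing \eqref{vn} over $i$ and $l$ gives
\[
\sum_{i,l=1}^{2N}K(z_i,z_l)\le4N^2(1-C)+2N^2C\big(1+(1-\delta/T)^2\big)=2N^2\big(Q(0)+Q(\delta)\big).
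\]
So the mean of $S$ over the batch is at most $N-1+Ne^{-\beta\delta}$, and Jensen's inequality applies in \eqref{split}. Finally, $b\le\beta^2e^{\beta\delta}/2$ gives $\beta T\ge\beta\delta+e^{-\beta\delta}\ge1$, so that $T\ge\tau$. This proves the next theorem, whose hypothesis restates $T\ge2$.

\begin{theorem}\label{t3}
Let $\delta=1-A$, and suppose that $2\tau(1+A)(e^{\delta/\tau}-1-\delta/\tau)\le\delta^2$. This holds for every $A$ if $\tau\ge2$. Then
\begin{equation}\label{b3}
\Lo_2\le\log\big(N+(N-1)e^{(1-A)/\tau}\big),
\end{equation}
with equality for the constant batch.
\end{theorem}

\subsection{The symmetric loss at low temperature}
We now show that the antipodal batch takes over at low temperature. Let $\tau<1$ and $2<j<N$, and put
\[
p=\frac{1-A}4=\frac j{2N},\qquad\alpha=\frac{1+A}2=1-\frac jN,\qquad
\lambda=\frac j{j-1},\qquad\varepsilon=\tau\Big(1+\log\frac{N-1}{j-1}\Big).
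\]
Throughout this subsection we assume
\begin{equation}\label{cond}
\lambda+\frac{5\varepsilon}2+\frac{2\lambda}{\alpha(\beta-1)}\le2 .
\end{equation}
Since $\lambda>1$ and $\varepsilon>\tau$, this implies $\varepsilon<2/5$ and $\beta>4$. Define
\[
\Psi(t)=\frac{e^{2\beta t}-1}{e^{2\beta}-1},\qquad
\kappa(x,y)=\frac{K(x,y)-q}{1-q}=\Psi\Big(\frac{1+x\cdot y}2\Big),\qquad
\zeta(a)=(1-a)e^{-(\beta-1)a}.
\]
On $[0,1]$ we have $0\le\Psi(t)\le\min\{t,e^{-2\beta(1-t)}\}$. The Taylor coefficients of $\Psi$ are nonnegative, so on the batch $\kappa(x,y)=\phi(x)\cdot\phi(y)$ for some unit vectors $\phi(x)$.

\paragraph{Step 1: three vectors.}
Let $x,u,v$ be unit vectors, $a=(1-u\cdot v)/2$, $\kappa_u=\kappa(x,u)$ and $\kappa_v=\kappa(x,v)$. We claim that
\begin{equation}\label{three}
W:=\kappa_u\kappa_v-r(1-\kappa_u)(1-\kappa_v)\le\zeta(a)\qquad\text{whenever }r\ge2e^{-\beta}.
\end{equation}
Put $c=\sqrt{1-a}$. The vectors $(u+v)/2$ and $(u-v)/2$ are orthogonal, with lengths $c$ and $\sqrt{1-c^2}$. So $x\cdot u=c\xi+\eta$ and $x\cdot v=c\xi-\eta$, where $|\xi|\le1$ and $\eta^2\le(1-c^2)(1-\xi^2)$. From $\Psi(t)\le t$ we get
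\[
4(1-\kappa_u)(1-\kappa_v)\ge(1-c\xi)^2-\eta^2\ge(\xi-c)^2 .
\]
Direct expansion gives
\[
\kappa_u\kappa_v-q(1-\kappa_u)(1-\kappa_v)=\frac{K(x,u)K(x,v)-q}{1-q}=\Psi(c\xi).
\]
Since $r-q\ge e^{-\beta}$, it follows that $W\le\Psi(c\xi)-\frac14e^{-\beta}(\xi-c)^2$. If $\xi\le0$ then $W\le0$, so let $\xi>0$. Put $c_0=1/(\beta-1)$.

If $c\ge c_0$, use $W\le\Psi(c)\le e^{-2\beta(1-c)}$. This is at most $\zeta(a)$, because $2\log c\ge c-1/c$ gives
\[
\log\zeta(a)+2\beta(1-c)=2\log c+2(1-c)+(\beta-1)(1-c)^2\ge(1-c)^2(\beta-1-1/c)\ge0 .
\]
If $c<c_0$, convexity gives $\Psi(c\xi)\le c\xi\,\Psi(c_0)/c_0\le c\xi e^{-\beta}$. The last step uses $\log(\beta-1)+2\beta/(\beta-1)\le\beta$, which holds at $\beta=4$ and, by comparing derivatives, for all larger $\beta$. Hence
\[
W\le e^{-\beta}\big(c\xi-\tfrac14(\xi-c)^2\big)\le2c^2e^{-\beta}\le\zeta(a),
\]
and \eqref{three} is proved.

\paragraph{Step 2: splitting the batch.}
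We treat pair $i$ as opposed with weight $a_i$ and as aligned with weight $1-a_i$. To describe the aligned part, choose pair $i$ with probability $(1-a_i)/(N\alpha)$, and let $X$ be a uniformly chosen member of it. Put $\rho(x)=\E\,\kappa(x,X)$. For the opposed part, \eqref{three} with $r=1$ gives $\kappa(x,u_i)+\kappa(x,v_i)\le1+\zeta(a_i)$. Since $S_0-S_1=2N\alpha(1-q)$, adding the two parts gives
\[
S(x)\le S_1+\Delta+(S_0-S_1)\rho(x),\qquad\Delta=(1-q)\sum_ia_i\zeta(a_i).
\]
From now on let
\[
r=\frac{S_1+\Delta}{S_0+\Delta}\in(0,1),\qquad F(x)=r+(1-r)\rho(x),\qquad G_i=F(u_i)F(v_i).
\]
Then $S\le(S_0+\Delta)F$, and so
\begin{equation}\label{red}
\Lo_2\le\beta(1-A)+\log(S_0+\Delta)+\tfrac12\av\log G_i .
\end{equation}
From $0\le\Delta\le(1-q)j$ we obtain
\begin{equation}\label{rb}
1-r\ge\alpha(1-q),\qquad\frac{1-r}r\le\frac{2N\alpha}{j-1}.
\end{equation}
Put $\ell=\log(1/r)$ and $\sigma=\ell/(1-r)$. The number $\sigma-1$ is the mean of the logarithm over $[1,1/r]$. Jensen's inequality and \eqref{rb} therefore give
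\begin{equation}\label{sig}
1\le\sigma\le1+\log\frac{1+1/r}2\le1+\log\frac{N-1}{j-1}=\beta\varepsilon .
\end{equation}
In particular $r\ge e^{-2\beta/5}\ge2e^{-\beta}$, so \eqref{three} applies to this $r$.

\paragraph{Step 3: the spread of the aligned part.}
Let
\[
J=\E\|\phi(X)-\E\phi(X)\|^2=1-\E\rho(X),\qquad Y=\alpha(1-r)J,\qquad D=\tfrac12(1-r)^2J .
\]
We need three estimates. First, $\log F\le F-1=-(1-r)(1-\rho)$, so
\begin{equation}\label{e1}
\av\big[(1-a_i)\log G_i\big]\le-2Y .
\end{equation}
Second, put $U=r+(1-r)\kappa(u_i,X)$ and $V=r+(1-r)\kappa(v_i,X)$. Then $UV=r+(1-r)W$, with $W$ as in \eqref{three} for the vectors $X,u_i,v_i$. Also, since $\kappa\ge0$,
\[
-\operatorname{Cov}(U,V)\le\tfrac14\operatorname{Var}(U-V)\le\tfrac14(1-r)^2\|\phi(u_i)-\phi(v_i)\|^2J\le D .
\]
As $G_i=\E[UV]-\operatorname{Cov}(U,V)$, we get
\begin{equation}\label{e2}
G_i\le r+(1-r)\zeta(a_i)+D .
\end{equation}
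Third, $J$ is at least the mean variance within a pair. Within pair $i$ that variance is
\[
\tfrac14\|\phi(u_i)-\phi(v_i)\|^2=\frac{1-e^{-2\beta a_i}}{2(1-q)}\ge\frac{(\beta-1)a_ie^{-(\beta-1)a_i}}{1-q},
\]
by $1-e^{-2y}\ge2ye^{-y}$ at $y=(\beta-1)a_i$. With \eqref{rb}, this gives
\begin{equation}\label{e3}
Y\ge\alpha(\beta-1)\av\big[a_i\zeta(a_i)\big]\ge\alpha(\beta-1)\Delta/N .
\end{equation}

\paragraph{Step 4: combining the estimates.}
For $a\in[0,1]$ let $\omega=a+\varepsilon(1-a)$ and $\gamma=a/\omega$. Then $\gamma\le a/\varepsilon$ and
\[
1-\gamma=\frac{1-a}{1+a(1/\varepsilon-1)}\ge(1-a)e^{-a(1/\varepsilon-1)} .
\]
The function $y\mapsto\log\frac{e^{\ell y}-1}{y}=\log\int_0^\ell e^{ty}\,dt$ is convex, with derivative $\sigma-1$ at $y=1$. Its tangent there, together with \eqref{sig}, gives
\[
\frac{r^\gamma-r}{1-r}=\frac{e^{\ell(1-\gamma)}-1}{e^\ell-1}\ge(1-\gamma)e^{-(\sigma-1)\gamma}\ge(1-a)e^{-a(\sigma/\varepsilon-1)}\ge\zeta(a).
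\]
Write $\omega_i,\gamma_i$ for the values at $a=a_i$. By \eqref{e2}, $G_i\le r^{\gamma_i}+D$. Since $r^{-\gamma}\le\gamma/r+1-\gamma$,
\[
\omega_i\log G_i\le a_i\log r+\omega_ir^{-\gamma_i}D\le a_i\log r+\big(a_i/r+\varepsilon(1-a_i)\big)D .
\]
Average this over $i$. By \eqref{rb} we have $jD/(Nr)\le\lambda Y$, and by definition $\alpha D\le Y/2$. Then add $1-\varepsilon$ times \eqref{e1}. The weights $\omega_i$ and $(1-\varepsilon)(1-a_i)$ sum to one, so
\begin{equation}\label{key}
\av\log G_i\le2p\log r-\Big(2-\lambda-\frac{5\varepsilon}2\Big)Y\le2p\log r-\frac{2\lambda\Delta}N ,
\end{equation}
where the last step uses \eqref{cond} and \eqref{e3}. Substituting in \eqref{red},
\begin{equation}\label{last}
\begin{aligned}
\Lo_2-\beta(1-A)&\le(1-p)\log(S_0+\Delta)+p\log(S_1+\Delta)-\lambda\Delta/N\\
&\le(1-p)\log S_0+p\log S_1 .
\end{aligned}
\end{equation}
The second line follows from the concavity of the logarithm and from
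\[
\frac{1-p}{S_0}+\frac p{S_1}\le\frac1{2N}\Big(\frac{2N-j}{2N-j-1}+\frac j{j-1}\Big)\le\frac\lambda N .
\]

Suppose that equality holds throughout. Strict concavity in \eqref{last} forces $\Delta=0$, so each $a_i$ is $0$ or $1$. Then \eqref{key} forces $J=0$, so all pairs with $a_i=0$ lie at one point $z$. Finally, $S(z)=S_0$ forces $\kappa(z,u_i)+\kappa(z,-u_i)=1$ for the other pairs. Since $\Psi(t)<t$ on $(0,1)$, this means $u_i=\pm z$. We have reached the final bound.

\begin{theorem}\label{t4}
Let $\tau<1$, $q=e^{-2/\tau}$ and $j=N(1-A)/2\in(2,N)$, and assume \eqref{cond}. Then
\begin{equation}\label{b4}
\Lo_2\le\frac{1-A}\tau+\frac{3+A}4\log\big(2N-1-(1-q)j\big)+\frac{1-A}4\log\big(j-1+(2N-j)q\big).
\end{equation}
Equality holds if and only if $j$ is an integer and the batch is antipodal, up to reordering the pairs and exchanging vectors within pairs.
\end{theorem}

The left side of \eqref{cond} is convex in $j$, so on an interval it is enough to check the endpoints. For $N=4096$ the theorem covers $-0.25\le A\le0.7$ at $\tau=0.1$, and $-0.75\le A\le0.99$ at $\tau=0.05$. Every fixed $A\in(-1,1)$ is covered once $\tau$ is small and $N$ is large.

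\section{Final remarks}
The improvement over \eqref{old} persists for large batches. Fix $\tau$ and $A\in(-1,1)$, and keep $p=(1-A)/4$. In the adjusted batch $S(z)=S_0+O(1)$ and $S(-z)=S_1+O(1)$, while the one remaining vector has $(2N-1)q\le S\le2N-1$. Its loss is therefore
\begin{equation}\label{asym}
\Lo_2=\frac{1-A}\tau+\log(2N)-H_q(p)+O(1/N),
\end{equation}
where
\[
H_q(p)=-p\log\big(p+(1-p)q\big)-(1-p)\log(1-p+pq).
\]
The right side of \eqref{b4} has the same expansion. So in the range of Theorem~\ref{t4}, equation \eqref{asym} gives the maximum loss whether or not $j$ is an integer. As $\tau\to0$, $H_q(p)$ tends to the binary entropy of $p$.

Neither Theorem~\ref{t3} nor Theorem~\ref{t4} holds without a restriction. For the constant batch, the correction $H_q(p)$ in \eqref{asym} is replaced by $-\log\frac{1+e^{-4\beta p}}2$, which is at most $2\beta p$. At $\tau=1/2$ and $A=0$ it equals $0.566\ldots$, while $H_q(p)=0.544\ldots$, so \eqref{b3} fails there for large $N$. Conversely, if $\tau\le1$ and $p\le q$, then $H_q(p)\ge p\,(2\beta-\log2+(1-q)^2)>2\beta p$, so \eqref{b4} fails for large $N$. The bound on $\tau\log\frac1{1-A}$ that \eqref{cond} imposes is thus necessary up to a constant factor.

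For $A<1$ our bounds on the loss exceed $\log(2N-1)$, so they restrict the similarity only at losses above that value. No bound that decreases with the loss can avoid this, because a fully collapsed batch has $A=1$ and loss $\log(2N-1)$. Finally, we have not determined the maximum of $\Lo_2$ for a single batch of given $A$ outside the ranges of Theorems~\ref{t3} and~\ref{t4}. Theorems~\ref{t1} and~\ref{t2} still give upper bounds there, and the transition between the two extremal batches remains open.

\end{document}
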